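\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{The optimal size of a bundle for the polyhedral approximations of the $\epsilon$-enlargement of a maximal monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many points of the graph of a maximal monotone operator on $\R^N$ give two polyhedral approximations of its $\epsilon$-enlargement: an inner one by the transportation formula, and an outer one by cuts. We determine how many points are needed. For $N\geq2$, on a bounded region, a single bundle of $O(\epsilon^{-N/2}\theta^{-(3N-1)/4})$ oracle answers gives both approximations the relative accuracy $\theta$. For each of the two approximations this order is optimal, jointly in $\epsilon$ and $\theta$, even among gradients of smooth strongly convex functions.
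\end{abstract}

\section{Introduction and motivation}

A bundle method knows a maximal monotone operator $T$ on $\R^N$ only through a finite set $\Gamma=\{(z^i,w^i)\}$ of pairs with $w^i\in T(z^i)$, supplied by an oracle. The methods of Burachik, Sagastiz\'abal and Svaiter \cite{bundle} and of Sagastiz\'abal and Solodov \cite{SS} use this bundle as a substitute for the \textit{$\epsilon$-enlargement} \cite{BIS}
\[
T^\epsilon(x):=\{v\in\R^N:\langle w-v,z-x\rangle\geq-\epsilon\ \ \forall(z,w)\in\Gr(T)\}.
\]
Their tool is the \textit{transportation formula} \cite{BSS}. For convex weights $\alpha_i$, put
\begin{equation}\label{tf}
\hat x=\sum_i\alpha_iz^i,\qquad \hat u=\sum_i\alpha_iw^i,\qquad
\hat\epsilon=\sum_i\alpha_i\langle w^i-\hat u,z^i-\hat x\rangle .
\end{equation}
Then $\hat\epsilon\geq0$ and $\hat u\in T^{\hat\epsilon}(\hat x)$. We say that $\Gamma$ \textit{produces} the triplet $(\hat x,\hat u,\hat\epsilon)$. These triplets form an inner approximation of the enlargement. The same bundle gives an outer approximation, the polyhedron
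\[
\Gamma^\epsilon(x):=\{v\in\R^N:\langle w^i-v,z^i-x\rangle\geq-\epsilon\ \ \forall i\}.
\]

The algorithm of Nagesseur \cite{N} draws on one bundle at two different points, the iterate and the trial point, and \cite[Remark 2.4]{N} regards the convex hull of the bundle as a polyhedral approximation of the whole graph of the enlargement. This suggests a question which does not seem to have been considered: \textit{how large must a bundle be if it is to replace the enlargement at all points of a region at once?}
\bigbreak

The enlargement has to be localized for the question to make sense. Indeed, for $T=0$ one has $T^\epsilon(x)=\{0\}$, whereas $\Gamma^\epsilon(x)$ is a neighbourhood of $0$. Let $X$ be the closed unit ball, $N_X$ its normal cone operator, and $T_X:=T+N_X$. For $x\in X$, the set $T_X^\epsilon(x)$ is obtained by testing only the points $z\in X$ in the definition of $T^\epsilon(x)$. As in \cite{N}, the operator $T$ is defined everywhere, so after a scaling we may suppose that $T(X)\subset X$. From now on, a \textit{bundle} is a finite subset of $\Gr(T)\cap(X\times\R^N)$. Given $\epsilon,\theta\in(0,1]$, we consider two requirements on a bundle $\Gamma$.

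\begin{description}
\item[(O)] $T_X^\epsilon(x)\subset\Gamma^\epsilon(x)\subset T_X^{(1+\theta)\epsilon}(x)$ whenever $\|x\|\leq1/2$.
\item[(I)] If $(\hat x,\hat u,\hat\epsilon)$ is produced by any pairs of $\Gr(T)$ with $\|z^i\|\leq1/4$, then $\Gamma$ produces a triplet $(\tilde x,\tilde u,\tilde\epsilon)$ such that
\[
\|(\tilde x,\tilde u)-(\hat x,\hat u)\|\leq\theta\sqrt\epsilon,\qquad\tilde\epsilon\leq\hat\epsilon+\theta\epsilon .
\]
\end{description}
The graph of the $\epsilon$-enlargement of the identity has thickness of order $\sqrt\epsilon$, so $\theta$ is a relative accuracy in both cases.
\bigbreak

The closest results we know concern the approximation of convex bodies. The enlargement is described by the Fitzpatrick function \cite{F}, a convex function of $2N$ variables. The theorems of Dudley \cite{D} and Bronshtein and Ivanov \cite{BI}, applied to this function, lead to $O((\theta\epsilon)^{-N})$ cuts for (O). Arya, da Fonseca and Mount \cite{AFM} and Arya and Mount \cite{AM} refined these theorems for bodies of small area or volume. Approximation of maximal monotone operators in the graph sense, by neural architectures, is studied in \cite{FKY}.

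We prove that, for $N\geq2$, the worst-case size for each of (O) and (I) is of order
\begin{equation}\label{size}
n(\epsilon,\theta):=\epsilon^{-N/2}\,\theta^{-(3N-1)/4}.
\end{equation}
One bundle of this size satisfies both requirements (Theorem \ref{upper}). Neither can be met with fewer pairs, and for small $\theta$ no description of the enlargement, polyhedral or not, attains the accuracy (O) with fewer bits (Theorem \ref{lower}). The bundle must be selected with knowledge of $T$: the number of evaluations needed to find such a description is of the larger order $\epsilon^{-N/2}\theta^{-N}$ (Proposition \ref{find}).
\bigbreak

Our counting argument adapts the method of \cite{AFM,AM}, which combines cap coverings \cite{BL} with the volume product of polar bodies. The difficulty proper to enlargements is that the form $\langle x,v\rangle$ is indefinite. A point within $\sqrt\epsilon$ of $\Gr(T)$ may have its deepest cut at a distance of order one, so one cannot simply divide the graph into pieces of size $\sqrt\epsilon$ and rescale. We overcome this in two steps. We mix the Fitzpatrick function with an autoconjugate function whose gap is at most twice as large. We then use Brouwer's theorem to replace each cap by one that lies close to the graph.

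\section{Preliminary results}

\subsection{Notations and assumptions}

Throughout, $N\geq2$ and $d:=2N$. The operator $T$ is maximal monotone with domain $\R^N$, and $T(X)\subset X$. The oracle is an arbitrary selection $o(z)\in T(z)$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $N$. Balls $B(a,\rho)$ are closed. For $p=(x,v)$ and $p'=(x',v')$ in $\R^d$, we put
\[
q(p):=\langle x,v\rangle,\qquad b(p,p'):=\langle x,v'\rangle+\langle x',v\rangle .
\]
Thus $q(p+p')=q(p)+b(p,p')+q(p')$ and $|q(p)|\leq\|p\|^2/2$. Conjugates are taken with respect to $b$:
\[
f^*(c):=\sup_p\{b(p,c)-f(p)\}.
\]

We use three classical facts.
\begin{description}
\item[-] If $g$ is the centroid of a convex body $E\subset\R^d$, and $\lambda$ is affine and nonnegative on $E$, then (Minkowski--Radon)
\begin{equation}\label{centroid}
\max_E\lambda\leq(d+1)\lambda(g).
\end{equation}
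\item[-] Every convex body in $\R^d$ lies between an ellipsoid and its concentric dilate by the factor $d$ (John).
\item[-] The proximal average of two closed proper convex functions,
\[
\mathcal P(g_1,g_2)(p):=\inf_k\big\{\tfrac12g_1(p+k)+\tfrac12g_2(p-k)+\tfrac12\|k\|^2\big\},
\]
is closed, proper and convex, and $\mathcal P(g_1,g_2)^*=\mathcal P(g_1^*,g_2^*)$ \cite{BGLW}. This also holds for our conjugation, because $(x,v)\mapsto(v,x)$ is an isometry.
\end{description}

\subsection{The $\epsilon$-enlargement and its convex representations}

The operator $T_X$ is maximal monotone \cite{R}. Let $\G$ be its graph, and define
\[
\gamma(p):=\sup_{m\in\G}\{-q(p-m)\},\qquad
F(p):=\gamma(p)+q(p)=\sup_{m\in\G}\{b(p,m)-q(m)\}.
\]
Then $F$ is the Fitzpatrick function of $T_X$, and $v\in T_X^\epsilon(x)$ if and only if $\gamma(x,v)\leq\epsilon$. We have $\gamma\geq0$ everywhere, while $\gamma=0$ and $F^*\leq q$ on $\G$. The functions $\gamma_\Gamma\leq\gamma$ and $F_\Gamma\leq F$ are defined in the same way, with a bundle $\Gamma$ in place of $\G$.

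Let $\G_0\subset\Gr(T)$ be the closure of $\{(z,o(z)):z\in X\}$. It is compact.

\begin{lem}\label{basic}
\begin{description}
\item[(i)] $\dom F=X\times\R^N$. For $(x,v)$ in this set, the supremum defining $\gamma$ is attained on $\G_0$, and
\begin{equation}\label{growth}
(1-\|x\|)(\|v\|-1)\leq\gamma(x,v)\leq(1+\|x\|)(\|v\|+1).
\end{equation}
\item[(ii)] $\dist(p,\G)^2\leq2\gamma(p)$ for all $p$.
\item[(iii)] For $0<s=O(1)$, a set on which $\|p\|=O(1)$ and $\gamma(p)=O(s^2)$ can be covered by $O(s^{-N})$ coordinate cubes of side $s$.
\end{description}
\end{lem}

\begin{proof}
(i) If $x\notin X$, the normal vectors at $x/\|x\|$ give $\gamma(x,v)=+\infty$. Let $x\in X$, $(z,w)\in\G$ and $z_s=z+s(x-z)$ with $0<s<1$. By monotonicity,
\[
\langle v-o(z_s),z_s-x\rangle\geq(1-s)\langle v-w,z-x\rangle .
\]
Hence the supremum can be restricted to $\G_0$, which also gives the upper bound in (\ref{growth}). For the lower bound, with $v\neq0$, test $z=x+(1-\|x\|)v/\|v\|$.

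(ii) By Minty's theorem \cite{M}, there is $m=(z,w)\in\G$ with $z+w=x+v$. Then $-q(p-m)=\|p-m\|^2/2$.

(iii) By monotonicity, the map $(z,w)\mapsto z+w\in\R^N$ does not decrease distances on $\G$. So a part of $\G$ of diameter $O(1)$ has an $s$-net with $O(s^{-N})$ points. Now use (ii).
\end{proof}

Autoconjugate representations of maximal monotone operators are known to exist \cite{S}, and Bauschke and Wang \cite{BW} construct one with the proximal average. We need one with an upper bound, and we obtain it by applying their construction to $2F-q$.

\begin{lem}\label{auto}
There is a closed convex function $H$ such that $H^*=H$ and $F\leq H\leq F+\gamma$.
\end{lem}

\begin{proof}
Let $W:=F+\gamma=2F-q$. The inequality $q(\frac{p+p'}2)\leq\frac12(F(p)+F(p'))$ can be written as $b(p,p')\leq W(p)+W(p')$. Hence $W^*\leq W$. Since $W=q$ on $\G$, we also have $W^*\geq F$. Therefore $F\leq W^*\leq W^{**}\leq W$. The function $H:=\mathcal P(W^*,W^{**})$ satisfies $H^*=H$. Taking $k=0$ in its definition gives $H\leq W$, and then $H=H^*\geq W^*\geq F$.
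\end{proof}

\subsection{Caps of a convex function}

In this subsection, $\delta>0$ and $f$ is a closed proper convex function on $\R^d$ such that $\dom f^*$ has nonempty interior. Put
\[
\ell_p(c):=f(p)+f^*(c)-b(p,c)\geq0 .
\]
For $p\in\inte\dom f$, the function $\ell_p$ is coercive and has minimum $0$. Thus the \textit{cap} $E(p)$ and the \textit{dual cap} $A(p)$,
\begin{align*}
E(p)&:=\{c:\ell_p(c)\leq\delta\},\\
A(p)&:=\{p+k:|b(k,c-c')|\leq\delta/2\ \ \forall c,c'\in E(p)\},
\end{align*}
are convex bodies. The next lemma is the form of the method of \cite{AFM,AM} that we need.

\begin{lem}\label{caps}
\begin{description}
\item[(i)] If $p'\in A(p)$, then $p'\in\dom f$ and
\[
\tfrac12(\ell_p-\delta)\leq\ell_{p'}\leq\tfrac32\ell_p+\delta .
\]
\item[(ii)] Let $P\subset\inte\dom f$, and let $U,V$ be sets of finite volume with $E(p)\subset U$ and $A(p)\subset V$ for all $p\in P$. There is $P_0\subset P$, of cardinality
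\[
O\big(\delta^{-N}\sqrt{\vol U\,\vol V}\big),
\]
such that for each $p\in P$ one has $\ell_p\leq4(d+1)\delta$ on $E(p_0)$ for some $p_0\in P_0$.
\end{description}
\end{lem}

\begin{proof}
(i) Write $p'=p+k$ and choose $c_0$ with $\ell_p(c_0)=0$. By convexity of $\ell_p$, we have $|b(k,c-c_0)|\leq\frac12\max\{\delta,\ell_p(c)\}$ for all $c$. So $h(c):=\ell_p(c)-b(k,c-c_0)$ satisfies
\[
\tfrac12(\ell_p-\delta)\leq h\leq\tfrac32\ell_p+\tfrac12\delta,\qquad-\tfrac12\delta\leq\inf h\leq0 .
\]
Since $h$ differs from $f^*-b(p',\cdot)$ by a constant, $f(p')$ is finite and $\ell_{p'}=h-\inf h$.

(ii) Let $E'(p)$ be $E(p)$ shrunk by the factor $1/2$ about its centroid. If $E(p)$ lies between translates of $\mathcal E$ and $d\mathcal E$, where $\mathcal E$ is a centred ellipsoid, then $A(p)-p$ contains $\frac\delta{4d}$ times the $b$-polar of $\mathcal E$. Consequently $\vol E'(p)\vol A(p)=\Omega(\delta^d)$.

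Consider the sets $P_0\subset P$ for which the bodies $E'(p_0)$ are pairwise disjoint and the bodies $A(p_0)$ are pairwise disjoint. By the Cauchy--Schwarz inequality,
\[
\sum_{p_0\in P_0}\sqrt{\vol E'(p_0)\vol A(p_0)}\leq\sqrt{\vol U\,\vol V},
\]
so they obey the stated bound. Take a maximal one, and let $p\in P$. For some $p_0\in P_0$, one of two cases occurs.

If $A(p)$ meets $A(p_0)$, then (i) gives $\ell_p\leq3\ell_{p_0}+3\delta\leq6\delta$ on $E(p_0)$.

Otherwise $E'(p)$ and $E'(p_0)$ have a common point $c$. The function $\lambda:=\ell_p-\ell_{p_0}+\delta$ is affine on $E(p_0)$, where $\lambda\geq\ell_p\geq0$. Since $\lambda(c)\leq2\delta$, its value at the centroid of $E(p_0)$ is at most $4\delta$. We conclude by (\ref{centroid}).
\end{proof}

\begin{lem}\label{shell}
Let $t>0$. Let $U$ be the closed set of points $c$ such that $\ell_c(c)\leq\delta$ and $\ell_p(c)\leq\delta$ for some $p$ with $\|p-c\|=t$. For every coordinate cube $Q$ of side at most $\sqrt\delta$,
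\[
\vol(U\cap Q)=O\big(\delta^{N+1/2}/t\big).
\]
\end{lem}

\begin{proof}
We may suppose $t\geq\sqrt\delta$. For each $c\in U\cap Q$, some coordinate vector $e$ satisfies $|b(p-c,e)|\geq t/\sqrt d$. It suffices to treat the points associated with one $e$. Denote $p$ and $c$ by $p^+(c)$ and $p^-(c)$, in such an order that $b(p^+(c)-p^-(c),e)\geq t/\sqrt d$.

Let $c$ and $c'=c+se$ be two such points, with $s\geq\tau:=4\sqrt d\,\delta/t$. The identity
\[
b(p'-p,c'-c)=\ell_p(c')+\ell_{p'}(c)-\ell_p(c)-\ell_{p'}(c')
\]
gives $b(p^-(c')-p^+(c),se)\geq-2\delta$. Hence
\[
b(p^-(c'),e)\geq b(p^-(c),e)+t/(2\sqrt d).
\]
All the numbers $b(p^-(c),e)$ lie in an interval of length $3t$. So a line parallel to $e$ contains only $O(1)$ such points at mutual distances at least $\tau$, and it meets our set in measure $O(\tau)$. Fubini's theorem finishes the proof.
\end{proof}

\section{A bundle of optimal size for the two polyhedral approximations}

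We work on the set
\[
D:=\{(x,v):\|x\|\leq1/2,\ \|v\|\leq5\},
\]
on which $\gamma\leq9$ by (\ref{growth}). We first approximate $\gamma$ where it has a given order of magnitude.

\subsection{Selection of the bundle}

\begin{prop}\label{level}
Let $0<\sqrt\delta\leq t\leq6$ and $P:=\{p\in D:t^2/4-\delta\leq\gamma(p)\leq t^2\}$. There is a bundle $\Gamma$ of
\[
O\big(t^{(N-1)/2}\,\delta^{-(3N-1)/4}\big)
\]
oracle answers such that $\gamma-\gamma_\Gamma=O(\delta)$ on $P$.
\end{prop}

\begin{proof}
Let $\omega:=\delta/t^2$, and let $H$ be given by Lemma \ref{auto}. Define $f:=(1-\omega)F+\omega H$ on $X\times\R^N$, and $f:=+\infty$ elsewhere. Then
\begin{equation}\label{chain}
q\leq F\leq f\leq H\leq f^*\leq F^*,\qquad f\leq F+\omega\gamma ,
\end{equation}
and the six functions in the first chain coincide on $\G$. The set $\G$ projects onto $X$ and contains a ray in every direction $(0,v)$. So $\dom f^*\supset\conv\G$ has nonempty interior, and we can use the caps of $f$.

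To each $p\in P$ we shall attach a point $\bar p$ whose cap lies within $O(\sqrt\delta)$ of $\G$, and whose dual cap lies within $O(t)$ of $\G$.
\medskip

\noindent\textbf{Step 1: choice of $\bar p$.}
Choose $m\in\G_0$ with $\gamma(p)=-q(p-m)$. In Steps 1--3 we move the origin to $m$. This means that we translate all points by $-m$, and replace each function $h$ of the first chain in (\ref{chain}) by $h(m+\cdot)-b(m,\cdot)-q(m)$. This operation fixes $q$, commutes with conjugation, and preserves $\gamma$ and $\ell$ at corresponding points. We now have
\[
F\geq0,\qquad f(0)=f^*(0)=0,\qquad q(p)=-\gamma(p),\qquad F(p)=0,\qquad f(p)\leq\delta .
\]
The set
\[
K:=\{c:f^*(c)\leq2\delta,\ \ell_p(c)\leq11\delta\}
\]
is convex and compact, and it contains $0$. For $y\in K$, put $p_y:=(p+y)/8$. Since $f(y)\leq2\delta$, we have $p_y\in\inte\dom f$ and $0\leq f(p_y)\leq3\delta/8$. For $c\in\dom f^*$,
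\begin{align}
6f^*(c)+\ell_p(c)+\ell_y(c)&=8\ell_{p_y}(c)-8f(p_y)+f(p)+f(y)\nonumber\\
&\leq8\ell_{p_y}(c)+3\delta .\label{key}
\end{align}
The three terms on the left are nonnegative, and $\ell_{p_y}(0)=f(p_y)$. Hence $0\in E(p_y)\subset K$.

The centroid of $E(p_y)$ depends continuously on $y$. This follows by dominated convergence, because $\ell_{p_y}(c)$ is continuous in $y$, and $\{\ell_{p_y}=\delta\}$ lies in the boundary of the convex body $E(p_y)$. By Brouwer's theorem, some $y\in K$ is the centroid of $E(p_y)$. Fix this $y$ and put $\bar p:=p_y$.
\medskip

\noindent\textbf{Step 2: the cap of $\bar p$.}
Taking $c=y$ in (\ref{key}) and using $f,f^*\geq0$, we obtain $b(y,y)\geq-11\delta$ and $b(p,y)\geq-11\delta$. The Fenchel inequality gives $b(p,y)\leq3\delta$, and $b(c,c')\leq4\delta$ for $c,c'\in K$. In particular,
\begin{equation}\label{qbar}
q(\bar p)=-\gamma(p)/64+O(\delta).
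\end{equation}
The function $4\delta-b(c,c')$ is nonnegative on $E(\bar p)\times E(\bar p)$, affine in each variable, and at most $15\delta$ at $(y,y)$. Applying (\ref{centroid}) in each variable bounds it by $15(d+1)^2\delta$. Therefore $|q(c)|=O(\delta)$ for $c\in E(\bar p)$. As $F(c)\leq f(c)\leq f^*(c)\leq2\delta$, it follows that
\begin{equation}\label{thin}
\gamma(c)=O(\delta),\qquad\ell_c(c)=O(\delta)\qquad\text{for }c\in E(\bar p).
\end{equation}
For these $c$ we also have $b(\bar p,c)\geq-\delta$. So, by (\ref{qbar}),
\begin{equation}\label{far}
\tfrac12\|\bar p-c\|^2\geq-q(\bar p)+b(\bar p,c)-q(c)\geq t^2/256-O(\delta).
\end{equation}

\noindent\textbf{Step 3: the dual cap of $\bar p$.}
Let $p_+\in A(\bar p)$. Then $p_-:=2\bar p-p_+$ also belongs to $A(\bar p)$. By Lemma \ref{caps}(i), $f(p_\pm)=\ell_{p_\pm}(0)\leq2\delta$. Since $F\geq0$, this implies $H(p_\pm)\leq2\delta/\omega=2t^2$. From $q\leq H=H^*$ we deduce
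\[
4q(\bar p)=q(p_+)+q(p_-)+b(p_+,p_-)\leq q(p_+)+6t^2 .
\]
Together with (\ref{qbar}) and $\gamma\leq f-q$, this shows that
\begin{equation}\label{dual}
\gamma=O(t^2)\qquad\text{on }A(\bar p).
\end{equation}

\noindent\textbf{Step 4: boundedness.}
We return to the original coordinates. If $c\in E(\bar p)$, then $\ell_p(c)\leq11\delta$. By (\ref{growth}) and (\ref{chain}),
\[
b(k,c)\leq f(p+k)-f(p)+11\delta=O(1)\qquad\text{for }\|k\|\leq1/2 ,
\]
so $\|c\|=O(1)$.

Next, $\bar p$ is a convex combination of points of $X\times\R^N$ in which $p$ has weight $1/8$. Its first component therefore has norm at most $15/16$. For $p'\in A(\bar p)\subset X\times\R^N$, the point $(\bar p+p')/2\in A(\bar p)$ has a first component of norm at most $31/32$. By (\ref{growth}) and (\ref{dual}), this point and $\bar p$ have norm $O(1)$. Hence $\|p'\|=O(1)$.
\medskip

\noindent\textbf{Step 5: counting.}
By (\ref{dual}) and Lemma \ref{basic}(iii), all the dual caps $A(\bar p)$, $p\in P$, lie in a set $V$ of volume $O(t^N)$. By (\ref{thin}), all the caps $E(\bar p)$ lie in the union of $O(\delta^{-N/2})$ cubes of side $\sqrt\delta$. We claim that they lie in a set $U$ with
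\[
\vol U=O\big(\delta^{(N+1)/2}/t\big).
\]
This is clear when $t^2/\delta$ is bounded by a constant. When $t^2/\delta$ is large enough, (\ref{far}) gives $\|\bar p-c\|\geq t/16$ for $c\in E(\bar p)$. Let $p'$ be the point of the segment $[c,\bar p]$ at distance $t/16$ from $c$. By (\ref{thin}) and convexity, $\ell_{p'}(c)=O(\delta)$. The claim follows by applying Lemma \ref{shell} in each cube, with $t/16$ in place of $t$ and a constant multiple of $\delta$ in place of $\delta$.

Apply Lemma \ref{caps}(ii) to $\{\bar p:p\in P\}$. The number of selected caps is
\[
O\Big(\delta^{-N}\big(t^{N-1}\delta^{(N+1)/2}\big)^{1/2}\Big)=O\big(t^{(N-1)/2}\delta^{-(3N-1)/4}\big).
\]
By Step 1, each of them contains a point of $\G_0$. Let $\Gamma$ consist of one such point per cap. For every $p\in P$ there is then $m_0\in\Gamma$ with $\ell_{\bar p}(m_0)=O(\delta)$, and (\ref{key}) gives $\ell_p(m_0)=O(\delta)$. On the other hand,
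\[
\ell_p(m_0)\geq F(p)+q(m_0)-b(p,m_0)\geq\gamma(p)-\gamma_\Gamma(p).
\]
Finally, as $P$ is bounded, the estimate persists if the points of $\Gamma$ are replaced by sufficiently close oracle answers.
\end{proof}

\begin{coro}\label{all}
For $\epsilon,\theta\in(0,1]$, there is a bundle $\Gamma$ of $O(n(\epsilon,\theta))$ oracle answers such that $\gamma-\gamma_\Gamma\leq\theta(\epsilon+\sqrt{\epsilon\gamma})$ on $D$.
\end{coro}

\begin{proof}
Take the union of the bundles of Proposition \ref{level} for
\[
t_j:=2^j\sqrt{\theta\epsilon},\qquad\delta_j:=\theta\sqrt\epsilon\,\max\{\sqrt\epsilon,t_j\}\leq t_j^2,
\]
from $j=0$ to the first index with $t_j\geq3$. The size of the $j$th bundle is $O(n(\epsilon,\theta))$ multiplied by $(t_j/\sqrt\epsilon)^{(N-1)/2}$ if $t_j\leq\sqrt\epsilon$, and by $(t_j/\sqrt\epsilon)^{-(N+1)/4}$ otherwise. Since $N\geq2$, these factors have a bounded sum.

Given $p\in D$, take the first $j$ with $\gamma(p)\leq t_j^2$. Then $p$ belongs to the corresponding set $P$ (for $j=0$, because $\delta_0=t_0^2$), and $\delta_j\leq2\theta(\epsilon+\sqrt{\epsilon\gamma(p)})$. This proves the inequality up to a constant factor, which we remove by dividing $\theta$ by a constant.
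\end{proof}

\subsection{Accuracy of the two approximations}

\begin{teo}\label{upper}
For all $\epsilon,\theta\in(0,1]$, there is a bundle of
\[
O\big(\epsilon^{-N/2}\theta^{-(3N-1)/4}\big)
\]
oracle answers which satisfies {\rm(O)} and {\rm(I)}. It also satisfies {\rm(O)} with any $\eta\in[\epsilon,1]$ in place of $\epsilon$.
\end{teo}

\begin{proof}
Put $\delta:=\theta\epsilon$, $r:=\theta\sqrt\epsilon$ and $\kappa:=1/208$. Note that $r^2\leq\delta\leq r$. Corollary \ref{all}, applied with $\kappa\theta$, gives a bundle of the required size with
\begin{equation}\label{err}
F-F_\Gamma=\gamma-\gamma_\Gamma\leq\kappa(\delta+r\sqrt\gamma)\qquad\text{on }D .
\end{equation}

(O) The first inclusion is immediate. Suppose that the second fails at level $\eta$ for some $\|x\|\leq1/2$. The set $\Gamma^\eta(x)$ is convex and contains $T(x)$, where the continuous function $\gamma(x,\cdot)$ vanishes. So it contains a point $v$ with $\gamma(x,v)=(1+\theta)\eta\leq2$. By (\ref{growth}), $(x,v)\in D$. Then (\ref{err}) yields $\theta\eta\leq3\kappa\theta\eta$, a contradiction.

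(I) Let $m_i=(z^i,w^i)$ and $\alpha_i$ be the given pairs and weights. Put
\[
c:=\sum_i\alpha_im_i,\qquad s:=\sum_i\alpha_iq(m_i),\qquad L(p):=b(p,c)-s .
\]
Then $\hat\epsilon=s-q(c)$ and $L\leq F$. We claim that
\begin{equation}\label{minor}
F_\Gamma(p)-L(p)\geq-\delta/2-r\|p-c\|\qquad\text{for all }p\in\R^d .
\end{equation}

Let first $p\in D$, and put $\Delta:=F(p)-L(p)\geq0$. Then
\[
\gamma(p)=\Delta-\hat\epsilon-q(p-c)\leq\Delta+\|p-c\|^2 ,
\]
and (\ref{err}) gives
\[
F_\Gamma(p)-L(p)\geq\Delta-\kappa r\sqrt\Delta-\kappa\delta-\kappa r\|p-c\|\geq-2\kappa\delta-\kappa r\|p-c\|.
\]

Let now $p\notin D$. The convex function $h_i:=F_\Gamma-b(\cdot,m_i)+q(m_i)$ is nonpositive at $m_i$. By (\ref{err}), it is at least $-4\kappa r$ on $B(m_i,1/4)\subset D$. By convexity, $h_i(p)\geq-16\kappa r\|p-m_i\|$. Since $\|p-c\|\geq1/4$ and $\|c-m_i\|\leq3$, we have $\|p-m_i\|\leq13\|p-c\|$. Averaging over $i$ completes the proof of (\ref{minor}).

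Write $\Gamma=\{\tilde m_j\}$. The value $F_\Gamma(p)$ is the maximum, over convex weights $\beta$, of $b(p,\tilde c)-\tilde s$, where $\tilde c=\sum\beta_j\tilde m_j$ and $\tilde s=\sum\beta_jq(\tilde m_j)$. By (\ref{minor}) and the minimax theorem, a single $\beta$ satisfies
\[
b(p,\tilde c-c)-\tilde s+s\geq-\delta/2-r\|p-c\|\qquad\text{for all }p .
\]
Letting $p$ tend to infinity gives $\|\tilde c-c\|\leq r$. Taking $p=c$ gives
\[
\tilde\epsilon=\tilde s-q(\tilde c)\leq\hat\epsilon+\delta/2-q(\tilde c-c)\leq\hat\epsilon+\delta .\qedhere
\]
\end{proof}

\subsection{Optimality}

Fix a nonzero smooth radial function $\psi$ on $\R^N$, supported in $X$, with $\|\nabla^2\psi\|\leq1/4$. Let $\mu:=\max\|\nabla\psi\|\in(0,1/4]$. By radial symmetry, every vector of norm $\mu$ is a value of $\nabla\psi$.

Let $\phi:\R^N\to\R^N$ be $\frac14$-Lipschitz and supported in $B(0,1/4)$. The formula
\begin{equation}\label{param}
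T(a-\phi(a)):=a+\phi(a),\qquad a\in\R^N,
\end{equation}
defines a continuous monotone operator on $\R^N$. It is therefore maximal, and $T(X)\subset X$. Denote by $m(a)$ the point of its graph with parameter $a$. For a unit vector $u$ and $p=(a_0+tu,a_0-tu)$, we have
\begin{equation}\label{cut}
-q(p-m(a))=\|tu+\phi(a)\|^2-\|a-a_0\|^2 .
\end{equation}

We call \textit{description} of $T$ any multifunction $S$ such that $T_X^\epsilon(x)\subset S(x)\subset T_X^{(1+\theta)\epsilon}(x)$ for $\|x\|\leq1/2$.

\begin{teo}\label{lower}
Let $0<\epsilon\leq1/256$ and $0<\theta\leq1$.
\begin{description}
\item[(i)] There is a smooth function, with Hessian eigenvalues in $[3/5,5/3]$, whose gradient $T$ maps $X$ into $X$ and has the following property. Every bundle satisfying {\rm(O)}, and every bundle satisfying {\rm(I)}, has $\Omega(n(\epsilon,\theta))$ elements.
\item[(ii)] If $\theta<\mu^2/9$, there are $2^{\Omega(n(\epsilon,\theta))}$ operators of the form {\rm(\ref{param})}, no two of which have a common description.
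\end{description}
\end{teo}

\begin{proof}
(i) Put $\rho:=\sqrt{\theta\epsilon}$ and $r:=\theta\sqrt\epsilon$. Choose $\Omega(\rho^{-N})$ points $a_k\in B(0,1/8)$ at mutual distances at least $6\rho$, and let
\[
\phi(a):=\sum_k\rho\,\nabla\psi\big((a-a_k)/\rho\big).
\]
The Jacobian of $T$ is $(I+\phi')(I-\phi')^{-1}$. It is symmetric, with eigenvalues in $[3/5,5/3]$, so $T$ is a gradient of the stated kind.

Choose a set $\mathcal U$ of $\Omega(\theta^{-(N-1)/4})$ unit vectors at mutual distances greater than $2\sigma$, where $\sigma^2:=6\sqrt\theta/\mu$. There are $\Omega(n(\epsilon,\theta))$ pairs $(k,u)$ with $u\in\mathcal U$. Say that $a$ \textit{serves} $(k,u)$ if
\[
\|a-a_k\|<3\rho\qquad\text{and}\qquad\langle u,\phi(a)\rangle\geq\mu\rho-3r .
\]
As $\|\phi\|\leq\mu\rho$, this implies $\|\phi(a)/(\mu\rho)-u\|\leq\sigma$. So a point serves at most one pair, and it suffices to show that each pair is served by the parameter of some element of the bundle. Fix $(k,u)$, and choose $a_*\in B(a_k,\rho)$ with $\phi(a_*)=\mu\rho u$. The first component of $m(a_*)$ has norm at most $1/4$.

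Suppose that (O) holds. Let
\[
t:=\sqrt{\epsilon+3\rho^2}-\mu\rho\in\big[\tfrac34\sqrt\epsilon,2\sqrt\epsilon\big],\qquad p_{k,u}:=(a_k+tu,a_k-tu).
\]
The first component of $p_{k,u}$ has norm at most $1/4$. By (\ref{cut}) at $a_*$,
\[
\gamma(p_{k,u})\geq\epsilon+2\rho^2>(1+\theta)\epsilon .
\]
Hence some $m(a)\in\Gamma$ satisfies $-q(p_{k,u}-m(a))>\epsilon$. By (\ref{cut}) again,
\[
\|a-a_k\|^2+2t\big(\mu\rho-\langle u,\phi(a)\rangle\big)<3\rho^2 .
\]
Both terms are nonnegative, so $a$ serves $(k,u)$.

Suppose that (I) holds. Apply it to the single pair $m(a_*)$, for which $\hat\epsilon=0$. We obtain weights $\beta_j$ on points $m(a^j)\in\Gamma$. Put $\tilde a=\sum\beta_ja^j$ and $\tilde\phi=\sum\beta_j\phi(a^j)$. Then
\[
\|\tilde a-a_*\|^2+\|\tilde\phi-\mu\rho u\|^2\leq r^2/2,
\]
and, since $\phi$ is $\frac14$-Lipschitz,
\[
\rho^2\geq\tilde\epsilon=\tfrac12\sum_{i,j}\beta_i\beta_j\,q\big(m(a^i)-m(a^j)\big)\geq\tfrac{15}{16}\sum_j\beta_j\|a^j-\tilde a\|^2 .
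\]
Using $r^2\leq\rho^2=r\sqrt\epsilon$, we find
\[
\sum_j\beta_j\Big[\|a^j-a_*\|^2+\sqrt\epsilon\big(\mu\rho-\langle u,\phi(a^j)\rangle\big)\Big]\leq3\rho^2 .
\]
One of the brackets is at most $3\rho^2$, and the corresponding $a^j$ serves $(k,u)$.

(ii) Let $J$ be any set of pairs $(k,u)$. On each ball $B(a_k,\rho)$, replace $\phi$ by its projection onto
\[
C_k:=\conv\big(\{0\}\cup\{\mu\rho u:(k,u)\in J\}\big).
\]
The new map is still $\frac14$-Lipschitz and bounded by $\mu\rho$. If $(k,u)\in J$, its value at $a_*$ is unchanged, so $\gamma(p_{k,u})>(1+\theta)\epsilon$ for the new operator.

Conversely, suppose that $\gamma(p_{k,u})>\epsilon$. As above, some $a$ serves $(k,u)$ for the new map. So a vertex $y$ of $C_k$ satisfies $\langle u,y\rangle\geq\mu\rho-3r>0$. Then $y=\mu\rho u'$ with $(k,u')\in J$ and $\|u-u'\|\leq\sigma$, which forces $u'=u$. Thus $p_{k,u}$ belongs to the graph of a description exactly when $(k,u)\notin J$, and a description determines $J$.
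\end{proof}

Finding a description is more expensive than storing the bundle of Theorem \ref{upper}.

\begin{prop}\label{find}
Let $0<\epsilon\leq1/256$ and $0<\theta<\mu^2/9$. Consider deterministic procedures which may evaluate the oracle and the resolvent of $T_X$. The worst-case number of evaluations needed to find a description is of order $\epsilon^{-N/2}\theta^{-N}$.
\end{prop}

\begin{proof}
Put $r:=\theta\sqrt\epsilon$, and run a procedure on the identity operator. Each evaluation reveals one pair $(z,w)$. If there are fewer than a suitable constant times $r^{-N}$ evaluations, some ball $B(a_0,\rho)$ with $\rho:=r/\mu$ and $\|a_0\|\leq1/8$ contains none of the points $z$. The operator (\ref{param}) with $\phi(a)=\rho\nabla\psi((a-a_0)/\rho)$ gives the same answers. Take $t=\sqrt\epsilon$ in (\ref{cut}). For the identity we get $\gamma(p)\leq\epsilon$, whereas for the new operator
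\[
\gamma(p)\geq(\sqrt\epsilon+r)^2-r^2/\mu^2>(1+\theta)\epsilon .
\]
So the procedure fails on one of the two operators.

For the upper bound, put $s:=\theta/7$. Evaluating the resolvent on a grid of $O(r^{-N})$ points gives an $s\sqrt\epsilon$-net $\Gamma\subset\G$ of $\G\cap B(0,7)$. We check that $\Gamma^\epsilon$ is a description. As in Theorem \ref{upper}, it suffices to show that $\gamma_\Gamma(p)>\epsilon$ when $p\in D$ and $\gamma(p)=(1+\theta)\epsilon$. Let $m\in\G_0$ attain $\gamma(p)$, and let $p_s:=(1-s)m+sp$. For $m'\in\G$,
\begin{align*}
q(p_s-m')&=(1-s)q(m-m')+sq(p-m')+s(1-s)\gamma(p)\\
&\geq sq(p-m')+s(1-s)\gamma(p).
\end{align*}
Hence $\gamma(p_s)\leq s^2\gamma(p)$. By Lemma \ref{basic}(ii), some $m'\in\Gamma$ lies within $3s\sqrt\epsilon$ of $p_s$. For this point, the same inequality gives $-q(p-m')\geq(1-s)\gamma(p)-\frac92s\epsilon>\epsilon$.
\end{proof}

\section{Concluding Remarks}

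The inner and the outer polyhedral approximations of the enlargement need bundles of the same order (\ref{size}), and one bundle serves for both. By scaling, if $T$ is bounded by $M$ on a ball of radius $R$, the size for (O) becomes $(RM/\epsilon)^{N/2}\theta^{-(3N-1)/4}$. Neither multivaluedness nor the absence of a potential increases this order.

The bundle depends on $T$ alone, which is relevant to the splitting problems mentioned in \cite{N}. Let $T'$ be any other monotone operator and let $\|x\|\leq1/2$. By (O), if $x$ is a zero of $T+T'$, then $0\in\Gamma^\epsilon(x)+T'(x)$. In turn, this inclusion implies $0\in(T_X+T')^{(1+\theta)\epsilon}(x)$.

Our estimates concern the worst case in fixed dimension, and the extremal operators depend on $\epsilon$ and $\theta$. We have not studied how the constants depend on $N$, nor the arithmetic cost of selecting the bundle.

\begin{thebibliography}{99}

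\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, Optimal area-sensitive bounds for polytope approximation, arXiv:2306.15648.

\bibitem{AM} S. Arya and D. M. Mount, Optimal volume-sensitive bounds for polytope approximation, arXiv:2303.09586.

\bibitem{BL} I. B\'ar\'any and D. G. Larman, Convex bodies, economic cap coverings, random polytopes, \textit{Mathematika} 35 (1988).

\bibitem{BGLW} H. H. Bauschke, R. Goebel, Y. Lucet and X. Wang, The proximal average: basic theory, \textit{SIAM J. Optim.} 19 (2008).

\bibitem{BW} H. H. Bauschke and X. Wang, The kernel average for two convex functions and its application to the extension and representation of monotone operators, \textit{Trans. Amer. Math. Soc.} 361 (2009).

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, \textit{Siberian Math. J.} 16 (1975).

\bibitem{BIS} R. S. Burachik, A. N. Iusem and B. F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, \textit{Set-Valued Anal.} 5 (1997).

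\bibitem{bundle} R. S. Burachik, C. Sagastiz\'abal and B. F. Svaiter, Bundle methods for maximal monotone operators, in \textit{Ill-posed Variational Problems and Regularization Techniques}, Springer, 1999.

\bibitem{BSS} R. S. Burachik, C. Sagastiz\'abal and B. F. Svaiter, $\epsilon$-enlargements of maximal monotone operators: theory and applications, in \textit{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999.

\bibitem{D} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \textit{J. Approx. Theory} 10 (1974).

\bibitem{F} S. Fitzpatrick, Representing monotone operators by convex functions, \textit{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988).

\bibitem{FKY} T. Furuya, Y. Korolev and T. Yaguchi, Approximation of maximally monotone operators: a graph convergence perspective, arXiv:2605.12301.

\bibitem{M} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \textit{Duke Math. J.} 29 (1962).

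\bibitem{N} L. Nagesseur, A bundle method using two polyhedral approximations of the $\epsilon$-enlargement of a maximal monotone operator, arXiv:1305.5810.

\bibitem{R} R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, \textit{Trans. Amer. Math. Soc.} 149 (1970).

\bibitem{SS} C. Sagastiz\'abal and M. V. Solodov, On the relation between bundle methods for maximal monotone inclusions and hybrid proximal point algorithms, in \textit{Inherently Parallel Algorithms in Feasibility and Optimization and their Applications}, North-Holland, 2001.

\bibitem{S} B. F. Svaiter, Fixed points in the family of convex representations of a maximal monotone operator, \textit{Proc. Amer. Math. Soc.} 131 (2003).

\end{thebibliography}

\end{document}
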